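# A Tube Formula for the Maxima of Some Nondifferentiable Random Fields

Claude

*Autonomous unpublished manuscript*

We consider Gaussian fields on a simple polytope whose correlation is less than one at distinct points and equals $1-\gamma(s-t)$ near the diagonal, with $\gamma$ homogeneous of degree $0<\alpha<2$. The tail of the maximum is shown to be a finite sum of fractional derivatives of the normal tail, with exponentially small relative error. This is a counterpart of the tube formula for smooth fields. Under a transversality condition it persists after conditioning on variables whose covariance with the field is affine, and so covers Brownian bridge statistics for any number of separated change points. The coefficients are evaluated for additive Brownian fields when the relevant facets are perpendicular to the axes. A different method gives an exponentially accurate large deviation formula for the discrete epidemic statistic with normal observations, and hence the second order approximation left open by Hogan and Siegmund.

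## 1. Introduction and Summary.

There are two theories of the maximum of a Gaussian field, and they differ greatly in precision. For a smooth field of unit variance on a suitable $d$ dimensional set, the tube or Euler characteristic method gives

$$P\{\max X>u\}=\sum_{k=0}^d c_k\Big(-\frac{d}{du}\Big)^k[1-\Phi(u)]+O(e^{-\kappa u^2/2}),\qquad \kappa>1. \tag{1.1}$$

See Sun [19], Takemura and Kuriki [20], Taylor, Takemura, and Adler [22], and, for the connection with Steiner's formula, Azaïs and Pham [2]. Finitely many constants determine the tail to exponential accuracy.

For nondifferentiable fields the method of Pickands [14], extended in [16], [15], and [4], gives only the leading term. Corrections for edge effects appear in [13]. To our knowledge, exponential accuracy has been obtained only in special cases which reduce to a calculation with a one dimensional Markov process, as in [18] and [21].

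A test for an epidemic change in mean [10] leads to an instructive example. Let $W$ be Brownian motion, $u=m\zeta$, and $\xi=m\xi_0$, where $\zeta>\max(0,\xi_0)$. Hogan and Siegmund [8] proved that as $m\to\infty$

$$P\Big\{\max_{s<t\le m}[W(t)-W(s)]>u\,\Big|\,W(m)=\xi\Big\}=\Big[\frac{2(2u-\xi)(u-\xi)}m+1+o(1)\Big]e^{-2u(u-\xi)/m}. \tag{1.2}$$

The same field is least favorable for the bivariate Kolmogorov-Smirnov statistic [1]. Their proof uses a one dimensional representation. They left open the second order approximation in discrete time, and noted that fields without such a representation appear harder still.

We show that (1.2) is an instance of a finite formula like (1.1), which holds in every dimension and for every $0<\alpha<2$. No Markov property is involved.

Let

$$\gamma(t)=\int_{S^{d-1}}|\langle\omega,t\rangle|^\alpha\,\sigma(d\omega),\qquad 0<\alpha<2,$$

where $\sigma$ is a finite measure not concentrated on a hyperplane. Examples are $|t|^\alpha$ and $\sum a_i|t_i|$. Let $Y$ be the centered Gaussian field with $Y(0)=0$ and $E[Y(s)-Y(t)]^2=2\gamma(s-t)$.

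Write $\varphi$ and $\Phi$ for the standard normal density and distribution function. For $p\ge0$ put

$$\Psi_p(u)=(2\pi)^{-1/2}e^{-u^2/4}D_{p-1}(u),$$

where $D$ is the parabolic cylinder function. This is the $p$th fractional derivative of the normal tail. We have $\Psi_0=1-\Phi$, $\Psi_p'=-\Psi_{p+1}$, $\Psi_p\sim u^{p-1}\varphi(u)$ as $u\to\infty$, and

$$\Psi_p''+u\Psi_p'+p\Psi_p=0,\qquad \int_{-\infty}^\infty \theta e^{\theta u}\Psi_p(u)\,du=\theta^pe^{\theta^2/2}\quad(\theta>0). \tag{1.3}$$

Throughout, $K\subset\mathbb R^d$ is a simple polytope, that is, a convex polytope with exactly $d$ facets at each vertex. Boxes and simplices are simple. The field $X$ is continuous, centered, and Gaussian on $K$, with unit variance. Our basic hypothesis is

$$EX(s)X(t)=1-\gamma(s-t). \tag{1.4}$$

**Theorem 1.** Suppose that $EX(s)X(t)<1$ for $s\ne t$, and that (1.4) holds whenever $|s-t|$ is sufficiently small. Then for some $\kappa>1$, as $u\to\infty$,

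$$P\{\max_KX>u\}=\sum_{k=0}^dc_k\Psi_{2k/\alpha}(u)+O(e^{-\kappa u^2/2}). \tag{1.5}$$

The constants depend only on $\gamma$ and $K$. They are determined by

$$E\max_{t\in\lambda K}e^{Y(t)-\gamma(t)}=\sum_{k=0}^dc_k\lambda^k+o(1)\qquad(\lambda\to\infty). \tag{1.6}$$

Putting $\alpha=2$ in (1.5) formally gives (1.1). Comparison with the first order theory [15] shows that $c_d$ is the Pickands constant times the volume of $K$. Thus for $d=1$ a single further constant, which does not depend on the length of the interval, determines every term of the asymptotic expansion.

In change point problems one conditions on a statistic sufficient for the nuisance parameters. Let $V\in\mathbb R^q$ be centered and jointly Gaussian with $X$, with nonsingular covariance $\Sigma$ and density $f$. Suppose that

$$\operatorname{Cov}(V,X(t))=Lt,$$

where $L$ is an affine map of $\mathbb R^d$ onto $\mathbb R^q$. Define

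$$G(A;u,v)=P\{\max_AX>u\mid V=v\}\,f(v).$$

The main contribution to $G(K;u,uy)$ comes from the slice $K_y=\{t\in K:Lt=y\}$. Call $y$ *regular* if $K_y$ is nonempty and meets no face of $K$ of dimension less than $q$. For a multi-index $\beta$ put $h_\beta(v)=E(v+V)^\beta$, and let

$$p(k,j)=[2k+(2-\alpha)(j+q)]/\alpha .$$

**Theorem 2.** Let $\Omega$ be a connected open set of regular values. Suppose that for each $y\in\Omega$

(a) $\langle y,\Sigma^{-1}y\rangle<1$;

(b) $EX(s)X(t)<1$ for distinct $s,t\in K_y$;

(c) each point of $K_y$ has a neighborhood in $K$ on which (1.4) holds.

Then there are constants $c_{k\beta}$ with the following property. For each compact subset of $\Omega$ there is a $\kappa>1$ such that, uniformly for $v/u$ in that subset, as $u\to\infty$,

$$G(K;u,v)=\sum_{k+|\beta|\le d-q}c_{k\beta}\,h_\beta(v)\,\Psi_{p(k,|\beta|)}(u)+O(e^{-\kappa u^2/2}). \tag{1.7}$$

A single point of $K_{v/u}$ already contributes a multiple of $\varphi(u)/u$, so the relative error is exponentially small.

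We speak of the *global case* when $X$ is defined on an open set containing $K$, and (1.4) and the formula for $\operatorname{Cov}(V,X(t))$ hold throughout that set. The exponent is then explicit: near $y$ one may take any $\kappa<\kappa(y)$, where $\kappa(y)$ is defined in (2.2). For a box and $q=0$ it is $2/(1+r)$, where $r$ is the largest correlation between points of opposite facets. Section 4 shows that this value cannot be improved in general.

**Corollary to Theorem 2.** Let $W_0$ be a Brownian bridge on $[0,1]$ and $0<\epsilon<1/(d+2)$. Let $K$ be the set of $t_1<\dots<t_d$ which divide $[0,1]$ into intervals of length at least $\epsilon$. Let $W_0(A_t)$ be the sum of the increments of $W_0$ over every second interval. Then for some $c>0$ and some polynomial $\Pi$ of degree at most $d-1$,

$$P\{\max_KW_0(A_t)>u\}=[\Pi(u^2)+O(e^{-cu^2})]\,e^{-2u^2}.$$

For additive fields the constants can often be written down.

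**Theorem 3.** In Theorem 2 let $\gamma(t)=\sum a_i|t_i|$. Suppose that every facet which meets $K_y$ is perpendicular to a coordinate axis. For a face $F$ meeting $K_y$, let $a_F$ be the product of the $a_i$ over the coordinates which vary on $F$. The image under $L$ of Lebesgue measure on $F$ has a polynomial density $\sum_\beta\pi_{F\beta}y^\beta$ on $\Omega$. The sum in (1.7) equals

$$\sum_Fa_F\sum_\beta\pi_{F\beta}\,h_\beta(v)\,\Psi_{2\dim F-q-|\beta|}(u). \tag{1.8}$$

For example, take $X(s,t)=2[W(t)-W(s)]-W(1)$ on $0\le s\le t\le1$, and $V=W(1)$. Here $a_1=a_2=2$ and $y=2(t-s)-1$. The triangle has density $(1-y)/4$, and each of the edges $s=0$ and $t=1$ has density $1/2$. At level $x$, (1.8) is therefore

$$\Psi_3(x)-v\Psi_2(x)+2\Psi_1(x)=(x^2-vx+1)\varphi(x).$$

With $x=(2u-\xi)/m^{1/2}$ and $v=\xi/m^{1/2}$ this is (1.2), and the $o(1)$ there is exponentially small.

Our last result concerns discrete time. Let $S_n$ be a standard normal random walk and $Z_m=\max_{0\le i<j\le m}(S_j-S_i)$. For complex $\mu$ with $|\arg\mu|<\pi/4$ put

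$$\nu(2\mu)=\frac1{2\mu^2}\exp\Big[-2\sum_{n\ge1}n^{-1}\Phi(-\mu n^{1/2})\Big],$$

$$\rho(\mu)=\frac{\mu+\mu^{-1}}2-\sum_{n\ge1}\big[n^{-1/2}\varphi(\mu n^{1/2})-\mu\Phi(-\mu n^{1/2})\big].$$

The first is the usual overshoot function [17]. Set

$$A_1(\mu)=2\mu\nu^2(2\mu),\qquad A_0(\mu)=\nu^2(2\mu)[1+4\mu\rho(\mu)].$$

**Theorem 4.** Let $u=m\zeta$ and $\xi=m\xi_0$ with $\zeta>\max(0,\xi_0)$. Put $\mu_0=2\zeta-\xi_0$ and $A=(u-\xi)A_1+A_0$. There are $\epsilon,c>0$ such that as $m\to\infty$

$$P\{Z_m>u\mid S_m=\xi\}=e^{-2u(u-\xi)/m}\Big[\Big(\frac m{2\pi}\Big)^{1/2}\int_{-\epsilon}^\epsilon A(\mu_0+iy)e^{-my^2/2}dy+O(e^{-cm})\Big]. \tag{1.9}$$

In particular the bracket has a complete expansion in powers of $1/m$, beginning

$$(u-\xi)A_1(\mu_0)+A_0(\mu_0)-\tfrac12(\zeta-\xi_0)A_1''(\mu_0)+O(m^{-1}). \tag{1.10}$$

The first term of (1.10) is Theorem 2 of [8].

Our proofs of Theorems 1–3 require (1.4) exactly, not just asymptotically. They do not apply to the pinned Brownian sheet or to the Ornstein-Uhlenbeck process. Outside the setting of Theorem 3 we do not evaluate the constants in closed form.

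Sections 2 and 3 prove Theorems 1 and 2. Sections 4 and 5 prove Theorems 3 and 4. Section 6 compares (1.10) with the heuristic proposed in [8] and gives numerical examples.

## 2. Proof of Theorem 2 in the Global Case.

The argument has two parts. First, a high excursion is unlikely to reach facets which have no common point on the slice. This makes $G$ nearly a polynomial in the positions of the facets. Second, homogeneity converts dilations and translations of $K$ into differential operators in $u$ and $v$. Together these facts give an approximate differential equation, which we solve.

Move the origin so that $L$ is linear. Fix a regular $y$ and put $n=d-q$. The case $q=0$ is included, with all references to $V$ omitted. Write $K=K(b^0)$, where

$$K(b)=\{t:\langle w_i,t\rangle\le b_i\text{ for all }i\}$$

has one inequality for each facet $F_i$. Let $\mathcal S$ be the family of index sets $S$ for which $K_y\cap\bigcap_{i\in S}F_i$ is empty.

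If a face $F$ meets $K_y$, then $L$ has rank $q$ on $F$. Otherwise a vertex of $F\cap K_y$ would lie in a face of dimension less than $q$. Since $K$ is simple, it follows that

$$\text{for }S\notin\mathcal S,\text{ the forms }\langle w_i,\cdot\rangle,\ i\in S,\text{ are linearly independent on }\ker L. \tag{2.1}$$

In particular $\mathcal S$ contains every set with more than $n$ elements.

For compact sets $A_1,\dots,A_r$ define

$$I(A_1,\dots,A_r)=\inf\{E\eta^2:\ E\eta V=y,\ \max_{t\in A_i}E\eta X(t)\ge1\text{ for every }i\},$$

where $\eta$ ranges over the closed linear span of $X$ and $V$. Put

$$\kappa(y)=\min_{S\in\mathcal S}I(F_i,\ i\in S). \tag{2.2}$$

The first lemma uses (b) but not (1.4). We write $A^\delta$ for the closed $\delta$ neighborhood of $A$ in the indexing set.

**Lemma 2.1.** We have $I>1$ unless the $A_i$ have a common point at which $Lt=y$. For every $\kappa'<I$ there are $\delta,C>0$ such that

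$$P\{\max_{A_i^\delta}X>u\text{ for every }i\mid V=v\}f(v)\le Ce^{-\kappa'u^2/2}$$

whenever $u\ge1$ and $|v-uy|\le\delta u$.

**Proof.** A finite infimum is attained, by weak compactness. If $E\eta^2\le1$ and $E\eta X(t_i)\ge1$, then $\eta=X(t_i)$. Hence $Lt_i=y$ for all $i$, and the $t_i$ coincide by (b).

For the bound write $X=X^0+m_V$, where $m_v(t)=\langle Lt,\Sigma^{-1}v\rangle$ and $X^0$ is independent of $V$. Given $V=v$, the event implies that $X^0/u$ lies in the closed set

$$\{x:\max_{A_i^\delta}(x+m_y)\ge1-C'\delta\text{ for every }i\}.$$

Apply the large deviation upper bound for Gaussian measures [3]. These sets decrease as $\delta\downarrow0$ and the rate function has compact level sets. So their rates increase to $(I-\langle y,\Sigma^{-1}y\rangle)/2$. The factor $f(v)$ supplies the rest of the exponent.

Thus $\kappa(y)>1$. Call $R(u,v)$ *negligible* if for every $\kappa'<\kappa(y)$ it is $O(e^{-\kappa'u^2/2})$ on some cone $u\ge1$, $|v-uy|\le\delta u$.

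We use the standard interpolation inequality. If $|R|\le\epsilon$ on a ball of fixed radius and the derivatives of order $M$ are bounded there by $C_M$, then those of order $j<M$ are $O(\epsilon+\epsilon^{1-j/M}C_M^{j/M})$ at the center. Since $M$ is arbitrary, a negligible function whose derivatives grow at most polynomially has negligible derivatives.

Let

$$B_\delta(u,v)=\max_{S\in\mathcal S}P\{\max_{F_i^\delta}X>u\text{ for every }i\in S\mid V=v\}f(v).$$

**Lemma 2.2.** Given $\delta>0$, every difference of order $n+1$ of $b\mapsto G(K(b);u,v)$, taken near $b^0$ with sufficiently small steps, is at most $CB_\delta(u,v)$ in absolute value. The neighborhood, the bound on the steps, and $C$ do not depend on $(u,v)$.

**Proof.** Write $G(b)$ for this function. By telescoping it suffices to treat a product of $n+1$ differences $\Delta_i$, each in a single coordinate $b_i$. Let $S$ be the set of coordinates which occur.

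Suppose $S\in\mathcal S$. A small change in $b_i$ alters $K(b)$ only inside $F_i^\delta$. Hence the difference of the indicators of $\{\max_{K(b)}X>u\}$ vanishes unless $X$ exceeds $u$ somewhere in each $F_i^\delta$, $i\in S$. This gives the bound $2^{n+1}B_\delta$.

Suppose $S\notin\mathcal S$. Then $|S|\le n$, so some $i\in S$ occurs twice. By (2.1) there is a $\tau\in\ker L$ with $\langle w_i,\tau\rangle=1$ and $\langle w_j,\tau\rangle=0$ for the other $j\in S$. Translation along $\ker L$ preserves the law of $(X,V)$. Therefore

$$G(b+he_i)=G\Big(b-h\sum_{j\notin S}\langle w_j,\tau\rangle e_j\Big).$$

Thus one factor $\Delta_i$ may be replaced by a sum of differences $\Delta_j$, $j\notin S$, with steps and changes of base point of order $h$. Each resulting product involves one more coordinate than before. After at most $n$ repetitions we reach the first case.

This reduction is the finite difference version of a familiar calculation in the face ring of a simple polytope [6].

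Now put $G(\lambda,\tau)=G(\lambda K+\tau;u,v)$, and define

$$\mathcal L=-\partial_u^2-u\partial_u,\qquad \mathcal M=-\nabla_v\cdot\Sigma\nabla_v-v\cdot\nabla_v-q,\qquad \mathcal A=\tfrac\alpha2\mathcal L+(1-\tfrac\alpha2)\mathcal M .$$

**Lemma 2.3.** For $(\lambda,\tau)$ near $(1,0)$, $G$ is smooth in all its variables and each derivative is bounded. For $e\in\mathbb R^d$,

$$\langle e,\nabla_\tau\rangle G=\partial_u\langle Le,\nabla_v\rangle G,\qquad\text{and, at }\tau=0,\qquad\lambda\partial_\lambda G=\mathcal AG. \tag{2.3}$$

Moreover, for all $v$ and all events $\mathcal E$ determined by $X$ on $K$,

$$P(\mathcal E\mid V=v)f(v)\le CP(\mathcal E). \tag{2.4}$$

**Proof.** Choose $\lambda_0>1$ so that $\lambda_0K$ lies in the domain of $X$. For $\lambda<\lambda_0$ put $s=(\lambda/\lambda_0)^{\alpha/2}$ and $s'=(\lambda/\lambda_0)^{1-\alpha/2}$. Let $(N,V')$ be centered Gaussian and independent of $(X,V)$, with

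$$\operatorname{Var}N=1-s^2,\qquad\operatorname{Cov}V'=(1-s'^2)\Sigma,\qquad\operatorname{Cov}(V',N)=L\tau .$$

For $(\lambda,\tau)$ near $(1,0)$ this vector has a nonsingular density $g$. Comparing covariances shows that

$$\big((X(\lambda t+\tau))_{t\in K},\,V\big)\ \overset d=\ \big((sX(\lambda_0t)+N)_{t\in K},\ s'V+V'\big).$$

With $M_0=\max_{\lambda_0K}X$ we obtain

$$G(\lambda,\tau)=E\int_{u-sM_0}^\infty g(x,v-s'V)\,dx .$$

Since $M_0$ and $V$ have all moments, $G$ is smooth with bounded derivatives.

The derivative of a Gaussian density with respect to an off-diagonal covariance is its mixed second derivative. This gives the first equation in (2.3).

At $\tau=0$, the variables $sM_0+N$ and $s'V+V'$ are obtained by running independently driven Ornstein-Uhlenbeck processes from $M_0$ and $V$ for times $-\log s$ and $-\log s'$. The forward equation is governed by $-\mathcal L$ for a tail probability and by $-\mathcal M$ for a density. This gives the second equation.

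Finally, at $(1,0)$ the summand $V'$ is independent of the field. So $V$ has a bounded conditional density given $X$ on $K$, which proves (2.4).

By (2.4) and Borell's inequality, $G(K;u,v)=O(e^{-(1-\epsilon)u^2/2})$ as $u\to\infty$, uniformly in $v$, for every $\epsilon>0$. By interpolation its derivatives in $(u,v)$ satisfy the same bounds.

**Lemma 2.4.** Let $p_0,\dots,p_n\ge0$ be distinct and let $\kappa'>1$. Suppose that $g$ and all its derivatives are $O(e^{-u^2/4})$, and that $\prod_k(\mathcal L-p_k)g=O(e^{-\kappa'u^2/2})$. Then

$$g=\sum_kc_k\Psi_{p_k}+O(u^Ce^{-\kappa'u^2/2})$$

for some constants $c_k$ and $C$.

**Proof.** By Lagrange's interpolation formula, $g$ is a linear combination of the functions $g_k=\prod_{j\ne k}(\mathcal L-p_j)g$. Fix $k$, write $\Psi=\Psi_{p_k}$, and put

$$J=e^{u^2/2}(\Psi g_k'-\Psi'g_k).$$

By (1.3), $J'=-e^{u^2/2}\Psi\,(\mathcal L-p_k)g_k$. Since $e^{u^2/2}\Psi$ and $e^{u^2/2}\Psi'$ grow at most polynomially, $J\to0$ and $J=O(u^Ce^{-\kappa'u^2/2})$. Hence, with a larger $C$,

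$$(g_k/\Psi)'=Je^{-u^2/2}/\Psi^2=O(u^Ce^{-(\kappa'-1)u^2/2}).$$

Integrate from $u$ to $\infty$ and multiply by $\Psi$.

We also record a uniqueness property.

**(U)** If a linear combination of distinct products $h_\beta(v)\Psi_p(u)$ is $O(e^{-\kappa'u^2/2})$ on a cone, with $\kappa'>1$, then all its coefficients vanish.

Indeed, the coefficients of a polynomial of bounded degree are at most $u^C$ times its maximum on the ball $|v-uy|\le\delta u$. Also the functions $\Psi_p\sim u^{p-1}\varphi(u)$ have distinct orders of magnitude.

**Proposition 2.5.** In the global case, $G(K;u,v)$ differs from a sum of the form in (1.7) by a negligible function.

**Proof.** The vector $b$ corresponding to $\lambda K+\tau$ is affine in $(\lambda,\tau)$. So Lemma 2.2 bounds the differences of order $n+1$ of $G(\lambda,\tau)$. Regard such a difference as a smooth function of its steps and of $(u,v)$. Its mixed derivative in the steps at zero is the corresponding derivative of $G$. By Lemma 2.1 and interpolation, all derivatives of order $n+1$ in $(\lambda,\tau)$ at $(1,0)$ are negligible.

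Now $\lambda^j\partial_\lambda^j=\prod_{k<j}(\lambda\partial_\lambda-k)$, and $L$ is onto. Hence (2.3) shows that for $G=G(K;u,v)$,

$$\partial_u^{|\ell|}\partial_v^\ell\prod_{k=0}^{j-1}(\mathcal A-k)\,G\quad\text{is negligible whenever }j+|\ell|=n+1. \tag{2.5}$$

Take $j=0$. Because $B_\delta(u,v)$ decreases in $u$, the same argument gives

$$\partial_u^{n+1}\partial_v^\ell G(u',v)=O(e^{-\kappa'u^2/2})$$

for $(u,v)$ in a cone and all $u'\ge u$. At $u'=Ru$, with $R$ a large constant, every derivative of $G$ is also $O(e^{-\kappa'u^2/2})$. Taylor's formula in $u'$ about $Ru$ shows that $\partial_v^\ell G$ is negligible for $|\ell|=n+1$.

Consequently $G$ differs negligibly from its Taylor polynomial of degree $n$ in $v$ about $uy$. Write this polynomial as

$$T(u,v)=\sum_{|\beta|\le n}g_\beta(u)h_\beta(v).$$

The $g_\beta$ and their derivatives are $O(e^{-u^2/4})$, and all derivatives of $G-T$ are negligible. By (2.5) with $\ell=0$, $\prod_{k=0}^n(\mathcal A-k)T$ is negligible.

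Since $h_\beta=\exp(\frac12\nabla\cdot\Sigma\nabla)v^\beta$, we have $\mathcal Mh_\beta=-(|\beta|+q)h_\beta$. Therefore

$$(\mathcal A-k)(gh_\beta)=\tfrac\alpha2\,h_\beta\,[\mathcal L-p(k,|\beta|)]g. \tag{2.6}$$

Extracting the coefficient of $h_\beta$, we find that $\prod_k[\mathcal L-p(k,|\beta|)]g_\beta$ is negligible. Lemma 2.4 now gives (1.7), with the sum extended over $k\le n$ and $|\beta|\le n$. By (U) the constants do not depend on $\kappa'$.

Finally suppose that $k+|\beta|>n$. Apply (2.5) with $j=k$ and some $\ell\le\beta$ with $|\ell|=n+1-k$. By (2.6), the term with coefficient $c_{k\beta}$ becomes a nonzero multiple of $c_{k\beta}h_{\beta-\ell}\Psi_{p(k,|\beta|)+|\ell|}$. No other term gives this product, so (U) forces $c_{k\beta}=0$.

## 3. Proofs of Theorems 1 and 2.

We cut $K$ into small polytopes, to each of which Proposition 2.5 applies.

**Lemma 3.1.** Suppose $\langle y,\Sigma^{-1}y\rangle<1$. There is an $r>0$ such that on any ball of radius $r$ whose center $t_0$ satisfies $Lt_0=y$, there exists a pair $(X,V)$ with (1.4), $\operatorname{Cov}(V,X(t))=Lt$, and $\operatorname{Cov}V=\Sigma$.

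**Proof.** We first show that, on the unit ball, $\gamma$ and all linear functions lie in the reproducing kernel Hilbert space of $Y$.

In one dimension that space consists of the real functions

$$\int(e^{ixt}-1)g(x)|x|^{-1-\alpha}dx\qquad\text{with}\qquad\int|g(x)|^2|x|^{-1-\alpha}dx<\infty .$$

It contains every smooth function of compact support which vanishes at $0$. So, on $[-1,1]$, it contains $t$. It also contains

$$|t|^\alpha=c\int(1-\cos xt)|x|^{-1-\alpha}dx$$

there, because the integral over $|x|>1$ has finite norm and the rest is smooth.

In general $Y$ is a superposition over $\sigma(d\omega)$ of independent one dimensional processes evaluated at $\langle\omega,t\rangle$. Its space therefore contains $\gamma$ and the functions $\int\langle w,\omega\rangle\langle\omega,t\rangle\sigma(d\omega)$. The latter are all the linear functions.

By scaling, the norms of these functions on a ball of radius $r$ are $O(r^{\alpha/2})$ and $O(r^{1-\alpha/2})$. Hence the closed span of $Y$ contains a variable $\eta_0$ and a vector $\eta$, of arbitrarily small variance when $r$ is small, such that

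$$E\eta_0Y(t)=-\gamma(t),\qquad E\eta Y(t)=Lt\qquad(|t|<r).$$

The matrix $\left(\begin{smallmatrix}1&y^T\\ y&\Sigma\end{smallmatrix}\right)$ is positive definite. So we can choose a Gaussian vector $(N_0,N)$, independent of $Y$, such that $(\eta_0+N_0,\eta+N)$ has this covariance. Put $X(t_0+t)=\eta_0+N_0+Y(t)$ and $V=\eta+N$.

Divide $\mathbb R^d$ into closed cubical cells. By a *block* $Q$ we mean a box each of whose sides has a length of one or two cells. Its sign $\operatorname{sgn}Q$ is $-1$ raised to the number of sides of length one.

**Lemma 3.2.** If a nonempty set $E$ does not meet two disjoint cells, then

$$\sum_Q\operatorname{sgn}Q\ 1\{E\cap Q\ne\emptyset\}=1.$$

**Proof.** Let $\mathcal C$ be the set of cells which meet $E$. By inclusion and exclusion,

$$1\{E\cap Q\neq\emptyset\}=\sum_{\emptyset\ne\mathcal B\subset\mathcal C}(-1)^{|\mathcal B|-1}1\{\text{all cells of }\mathcal B\text{ lie in }Q\}.$$

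For fixed $\mathcal B$ the signed sum over $Q$ factors over the coordinates. A factor is $2-1$ if $\mathcal B$ projects onto one interval, and $1-0$ if it projects onto two adjacent intervals. The total is thus $\sum_{\mathcal B}(-1)^{|\mathcal B|-1}=1$.

**Proof of Theorem 2.** Fix $y\in\Omega$. Take a fine grid whose flats are transversal to the faces of $K$ and to their intersections with $L^{-1}y$. Almost every position of the grid has this property. Each nonempty $K\cap Q$ is then a simple polytope, and $y$ is regular for it if it meets $K_y$.

Apply Lemma 3.2 to $E=\{t\in K:X(t)>u\}$. Lemma 2.1 controls the event that $E$ meets two disjoint cells, and also the event that it meets a block disjoint from $K_y$. Hence on a cone about $y$, for some $\kappa>1$,

$$G(K;u,v)=\sum_{Q\cap K_y\ne\emptyset}\operatorname{sgn}Q\ G(K\cap Q;u,v)+O(e^{-\kappa u^2/2}). \tag{3.1}$$

If the grid is fine enough, (c) shows that on each remaining piece $(X,V)$ has the law of the pair constructed in Lemma 3.1. Proposition 2.5 applies to every piece, and summing gives (1.7) on a cone about $y$. By (U) the constants agree on overlapping cones. Connectedness of $\Omega$ and a finite covering complete the proof.

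**Proof of Theorem 1.** Formula (1.5) is the case $q=0$. It remains to prove (1.6).

Let $P$ be a simple polytope inside a ball with center $t_0$ on which (1.4) holds. Tilting by $e^{\theta X(t_0)}$ and rescaling give

$$Ee^{\theta\max_PX}=e^{\theta^2/2}E\max\{e^{Y(t)-\gamma(t)}:t\in\theta^{2/\alpha}(P-t_0)\}.$$

By (1.5) and (1.3), the left side is

$$e^{\theta^2/2}\Big[\sum_kc_k(P)\theta^{2k/\alpha}+O(e^{-c\theta^2})\Big].$$

This proves (1.6) for $P-t_0$, and shows that $c_k(\epsilon P)=\epsilon^kc_k(P)$ for $0<\epsilon<1$.

For general $K$, choose $\epsilon$ so that $\epsilon K$ lies in the ball about the origin given by Lemma 3.1. Use (3.1) for $K$, and for $\epsilon K$ with the grid scaled by $\epsilon$. We obtain $c_k(\epsilon K)=\epsilon^kc_k(K)$, so (1.6) for $K$ follows from (1.6) for $\epsilon K$.

**Proof of the Corollary.** Take $X(t)=2W(A_t)-W(1)$ and $V=W(1)$. Then $K$ is a simplex, $Lt=2|A_t|-1$, and (1.4) holds locally with $\gamma(t)=2\sum|t_i|$.

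At a vertex of $K$ all intervals but one have length $\epsilon$. So either $A_t$ or its complement has length at most $(d+2)\epsilon/2<1/2$, and both cases occur. Hence $y=0$ is regular.

Apply (1.7) at level $2u$ with $v=0$. Only even $\beta$ contribute. For these, $\Psi_{2k+\beta+1}/\varphi$ is an even polynomial of degree $2k+\beta\le2(d-1)$.

## 4. Proof of Theorem 3.

The calculation rests on an elementary identity.

**Lemma 4.1.** Let $B$ be Brownian motion on $[0,T]$ with variance $2a$ per unit time. Then

$$E\big[e^{\theta\max B}+e^{\theta\min B}\mid B(T)\big]=E\Big[1+e^{\theta B(T)}+a\theta^2\int_0^Te^{\theta B(t)}dt\ \Big|\ B(T)\Big].$$

**Proof.** By Girsanov's theorem and uniqueness of Laplace transforms, it suffices to prove the unconditional identity when $B$ has an arbitrary drift $\mu$ and $T$ is an independent exponential time of large rate $r$.

Write $a\theta^2+\mu\theta-r=a(\theta-p)(\theta+p')$ with $p,p'>0$. Then $\max B$ and $-\min B$ are exponential with rates $p$ and $p'$. The identity reads

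$$\frac p{p-\theta}+\frac{p'}{p'+\theta}=1+\frac{pp'+\theta^2}{(p-\theta)(p'+\theta)},$$

which is immediate.

**Proof of Theorem 3.** First let $K$ be a box in the global case, with lower corner $t^0$. Then

$$X(t)=X(t^0)+\sum_iB_i(t_i-t_i^0),$$

where the $B_i$ are independent Brownian motions with variances $2a_i$ per unit time. Their covariances with $X(t^0)$ and with $V$ are linear in time. So the bridges formed from the $B_i$ are independent of $X(t^0)$, of $V$, and of the terminal values of the $B_i$.

For $e\in\{\max,\min\}^d$, let $X^e$ be $X(t^0)$ plus the sum of the indicated extremes of the $B_i$. Multiply the $d$ identities of Lemma 4.1 and use

$$E[e^{\theta X(t)}\mid V=v]f(v)=e^{\theta^2/2}f(v-\theta Lt).$$

This yields the exact relation

$$\sum_eE[e^{\theta X^e}\mid V=v]f(v)=e^{\theta^2/2}\int f(v-\theta Lt)\,m_K(dt), \tag{4.1}$$

where

$$m_K=\sum_Fa_F\,\theta^{2\dim F}\,\mathrm{Leb}_F .$$

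If $e$ contains a minimum, then $X^e>u$ forces $X$ to exceed $u$ on two opposite facets. By (2.4) and Lemma 2.1 with $q=0$, these terms contribute $O(e^{(1-c)\theta^2/2})$ to (4.1), uniformly in $v$.

The remaining term is $\int\theta e^{\theta u}G(K;u,v)\,du$. Put $v=\theta y$. By the bound following Lemma 2.3, only the range $|u-\theta|\le\delta\theta$ matters, up to an error of the same form. In that range (1.7) applies. By (1.3), the left side of (4.1) is therefore

$$e^{\theta^2/2}\Big[\sum c_{k\beta}h_\beta(v)\theta^{p(k,|\beta|)}+O(e^{-c\theta^2})\Big].$$

On the right side, a face which misses $K_y$ contributes an exponentially small amount. For a face which meets it, the combinatorial type of the slice is locally constant in $y$, so the density of $L(\mathrm{Leb}_F)$ is a polynomial near $y$. A change of variables gives

$$\int_Ff(v-\theta Lt)\,dt=\sum_\beta\pi_{F\beta}\,h_\beta(v)\,\theta^{-q-|\beta|}+O(e^{-c\theta^2}).$$

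These relations hold for an open set of $y$. Equating coefficients proves (1.8) for a box.

In general use (3.1). Near each point of $K_y$, $K$ is a product of lines and half lines. So for a fine grid the pieces in (3.1) are boxes. It suffices to check that $\sum_Q\operatorname{sgn}Q\ m_{K\cap Q}=m_K$ near $K_y$. Both sides factor over the coordinates. In one dimension, Lebesgue measure and the atom at a boundary point are each counted $2-1$ times, while the atom at a grid point is counted $2-2$ times. This completes the proof.

**Remark.** Let $q=0$, and let $K$ be a box with sides $T_i$ in the global case. Inverting (4.1) gives, for every $u$,

$$\sum_eP\{X^e>u\}=\prod_{i=1}^d\big(2+a_iT_i\,\partial_u^2\big)\Psi_0(u).$$

Thus here the tube formula is an upper bound at all levels.

Its error is at least the probability that $X>u$ on a whole edge in direction $i$. Require both end values to exceed $u+1$ and the independent bridge to stay above $-1$. This shows that the probability is at least $\exp[-u^2(1+o(1))/(1+r_i)]$, where $r_i=1-a_iT_i$. Hence the exponent $2/(1+\max r_i)$ given by (2.2) is exact for these fields.

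## 5. Proof of Theorem 4.

Consider all intervals $[i,j]$ with $S_j-S_i>u$. Let $\mathcal N$ be the number of connected components of their union. It equals the number of covered integers minus the number of covered unit intervals. We compute the mean of this Euler characteristic exactly by ladder variables and then expand. Inclusion and exclusion of this kind is used by Naiman and Wynn [12]. The passage from factorization identities to expansions is in the spirit of Lotov [11].

**Lemma 5.1.**

$$0\le E[\mathcal N\mid S_m=\xi]-P\{Z_m>u\mid S_m=\xi\}\le m^5e^{-4u(2u-\xi)/m}.$$

**Proof.** We have $\mathcal N\le m$, and $\mathcal N\ge1$ exactly when $Z_m>u$. If $\mathcal N\ge2$, then two disjoint intervals have total increment above $2u$. There are at most $m^4$ such pairs.

If the total length of a pair is $pm$, its increment has conditional mean $p\xi$ and variance $mp(1-p)$. Now use

$$(2u-p\xi)^2\ge8p(1-p)\,u(2u-\xi).$$

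Since $4u(2u-\xi)>2u(u-\xi)$, this error is absorbed in (1.9).

For complex $|z|<1$ let $T_\pm$ be the first ascending and descending ladder epochs. Define

$$H_\pm(dx)=E[z^{T_\pm};S_{T_\pm}\in dx],\qquad B_\pm=\delta_0-H_\pm,\qquad U_\pm=\sum_{k\ge0}H_\pm^{*k}.$$

The measures $B_\pm$ have total variation at most $2$. We use the following classical facts ([7], Chapters XII and XVIII). With $M_n=\max_{0\le k\le n}S_k$,

$$\delta_0-z\varphi=B_+*B_-,\qquad\sum_{n\ge0}z^nP\{M_n\in dx,\ S_n-M_n\in dy\}=U_+(dx)U_-(dy), \tag{5.1}$$

and for $\operatorname{Re}w\ge0$,

$$b(w):=\int e^{-wy}B_+(dy)=\exp\Big(-\sum_{n\ge1}n^{-1}z^nE[e^{-wS_n};S_n>0]\Big). \tag{5.2}$$

By symmetry $B_-$ is the reflection of $B_+$. Let $\varphi_n$ be the $N(0,n)$ density, and put

$$g_1=\sum_{n\ge1}z^n\varphi_n,\qquad g_2=\sum_{n\ge1}(n+1)z^n\varphi_n,\qquad k_j(x)=\int_{[0,\infty)}g_j(x+y)\,B_+^{*2}(dy).$$

**Lemma 5.2.** For $u>\max(0,\xi)$,

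$$\sum_{n\ge1}z^nE[\mathcal N_n\mid S_n=\xi]\varphi_n(\xi)=\int_u^\infty k_1(x)k_2(x-\xi)\,dx, \tag{5.3}$$

where $\mathcal N_n$ denotes $\mathcal N$ for a walk of length $n$.

**Proof.** The integer $k$ is covered when

$$Z^{(k)}=(S_k-\min_{i\le k}S_i)+(\max_{k\le j\le n}S_j-S_k)>u .$$

The two summands involve independent parts of the walk. Reverse the first part and apply (5.1) to each. Summed over $k$ and $n$ with weight $z^n$, the joint law of $(Z^{(k)},S_n-Z^{(k)})$ is $U_+^{*2}\otimes U_-^{*2}$.

The criterion for $[k,k+1]$ is the same, with one more independent step added to the first coordinate. Subtracting, we obtain the measure

$$[(\delta_0-z\varphi)*U_+^{*2}]\otimes U_-^{*2}.$$

Let $D=\delta_0+g_1$. By (5.1), $U_\pm=D*B_\mp$. So the first factor is $D*B_-^{*2}$, which has density $k_1(x)$ for $x>0$. The second is $D^{*2}*B_+^{*2}$, which has density $k_2(x)$ at $-x<0$. This proves (5.3) for almost every $\xi<u$, and both sides are continuous there.

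Now let $z=\exp(-\mu_0^2/2+i\vartheta)$ with $|\vartheta|\le\pi$. Put $\mu=(\mu_0^2-2i\vartheta)^{1/2}$, so that $z=e^{-\mu^2/2}$.

**Lemma 5.3.** For every sufficiently small $\vartheta_0>0$ there is a $\delta>0$ such that the following hold uniformly for $x>0$. If $|\vartheta|\le\vartheta_0$, then

$$k_1(x)=2\mu\nu(2\mu)e^{-\mu x}+O(e^{-(\mu_0+\delta)x}),$$

$$k_2(x)=2\nu(2\mu)[x+2\rho(\mu)]e^{-\mu x}+O(e^{-(\mu_0+\delta)x}).$$

If $|\vartheta|>\vartheta_0$, both functions are $O(e^{-(\mu_0+\delta)x})$.

**Proof.** By Fourier inversion,

$$g_j(x)=\frac1{2\pi i}\int_{\operatorname{Re}w=0}e^{-wx}\big[(1-ze^{w^2/2})^{-j}-1\big]dw .$$

The integrand decays like a normal density on vertical lines. Its poles in the right half plane are $(\mu^2+4\pi il)^{1/2}$, $l\in\mathbb Z$. The real part of $(\mu_0^2+it)^{1/2}$ equals $\mu_0$ at $t=0$ and increases strictly with $|t|$.

For $|\vartheta|>\vartheta_0$ we can therefore move the line to $\operatorname{Re}w=\mu_0+\delta$ without meeting a pole. For $|\vartheta|\le\vartheta_0$ we move it to a fixed line which separates $\mu$ from the other poles. The pole at $\mu$ contributes

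$$e^{-\mu x}/\mu\quad\text{to }g_1,\qquad\qquad e^{-\mu x}(x+\mu+\mu^{-1})/\mu^2\quad\text{to }g_2 .$$

Integration against $B_+^{*2}$ preserves the error bounds. It turns these two terms into

$$b(\mu)^2e^{-\mu x}/\mu\qquad\text{and}\qquad b(\mu)^2e^{-\mu x}\big[x+\mu+\mu^{-1}-2b'(\mu)/b(\mu)\big]/\mu^2 .$$

Finally, (5.2) with $z=e^{-\mu^2/2}$ gives $b(\mu)^2=2\mu^2\nu(2\mu)$ and $b'(\mu)/b(\mu)=\frac12(\mu+\mu^{-1})-\rho(\mu)$.

**Proof of Theorem 4.** Insert Lemma 5.3 into (5.3), and recall that $2u-\xi=m\mu_0$. The result is

$$1\{|\vartheta|\le\vartheta_0\}\,\mu^{-1}A(\mu)e^{-m\mu_0\mu}+O(e^{-m\mu_0^2-cm}).$$

Extract the coefficient of $z^m$ by Cauchy's formula, using $d\vartheta=i\mu\,d\mu$. This gives

$$E[\mathcal N\mid S_m=\xi]\varphi_m(\xi)=e^{-m\mu_0^2/2}\Big[\frac1{2\pi i}\int A(\mu)e^{m(\mu-\mu_0)^2/2}d\mu+O(e^{-cm})\Big].$$

The integral runs upward along a short arc of the hyperbola $\operatorname{Re}\mu^2=\mu_0^2$.

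Replace the arc by the vertical segment through $\mu_0$ of the same height. On the two horizontal connecting segments $0\le\operatorname{Re}\mu-\mu_0<|\operatorname{Im}\mu|$, so their contribution is exponentially small. Division by $\varphi_m(\xi)$ and Lemma 5.1 give (1.9). Expanding $A$ about $\mu_0$ gives (1.10) and the further terms.

## 6. Numerical Examples.

Hogan and Siegmund [8] proposed to allow for discrete time by replacing $u$ with $u+2\rho_0$ in (1.2), where $\rho_0\approx.583$. Theorem 4 shows what this procedure does. In $A$ replace $\nu(2\mu)$ by $e^{-2\rho_0\mu}$ and $\rho(\mu)$ by $\rho_0$, and extend the integral in (1.9) over the whole line. The resulting Gaussian integral is exactly their approximation.

By the convergent series in [5] and [9],

$$\log\nu(2\mu)=-2\rho_0\mu+O(\mu^3),\qquad\rho(\mu)=\rho_0+\mu/4+O(\mu^2).$$

Thus for small $\mu_0$ their approximation reproduces the leading coefficient of (1.10) with relative error $O(\mu_0^3)$. Its constant term is too small by $\mu_0^2+O(\mu_0^3)$.

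Table I evaluates (1.10) from the same series for six of the cases in [8]. The Monte Carlo, first order, and displaced entries are taken from that paper. In each case (1.10) lies within about one standard error of the simulation, including the cases $\xi\ge0$ where the first order approximation is poor. The simulation is not precise enough to distinguish the last two columns.

**Table I.** Approximations to $P\{Z_m>u\mid S_m=\xi\}$

| $u$ | $m$ | $\xi/m$ | Monte Carlo | First order | Displaced (1.2) | (1.10) |
|---|---|---|---|---|---|---|
| 3 | 30 | −.7 | .044 ± .005 | .044 | .046 | .049 |
| 3 | 30 | −.5 | .156 ± .009 | .135 | .150 | .157 |
| 6 | 30 | 0 | .257 ± .011 | .171 | .256 | .265 |
| 8 | 30 | .1 | .174 ± .009 | .110 | .169 | .176 |
| 5 | 50 | −.4 | .053 ± .006 | .049 | .055 | .056 |
| 9 | 100 | −.15 | .117 ± .008 | .098 | .113 | .114 |

As a three dimensional example, let $t_i$ range over the $i$th third of $[0,1]$, and take $X$ and $V$ as in the proof of the Corollary. For $|y|<1/3$ the weighted densities $\sum a_F\sum_\beta\pi_{F\beta}y^\beta$ are $\frac13-y^2$ for the cube, $2$ for its facets, and $6$ for its edges. At $v=0$, (1.8) becomes $\frac13\Psi_5+\Psi_3+6\Psi_1$. Hence for some $c>0$

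$$P\{\max[W_0(t_1)-W_0(t_2)+W_0(t_3)]>u\}=\big[\tfrac{16}3u^4-4u^2+6+O(e^{-cu^2})\big]e^{-2u^2}.$$
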